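# How Far a Sample Must Travel: The Price of Local Variance Reduction for Matrix Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced matrix optimizers such as MARS-M evaluate each sample at two consecutive iterates. In Euclidean geometry, this local correction attains the optimal complexity $\epsilon^{-3}$. We show that it cannot do so uniformly in the rank in the spectral geometry for which Muon is designed. Suppose that successive evaluations of a sample are, on average, at spectral distance at most $R$. For large matrices and $\epsilon^2/(L\sigma)\le R\le\sigma/L$, every randomized algorithm needs
$$\Omega\Big(\frac{L\Delta\sigma}{\epsilon^3}\sqrt{\frac{\sigma}{LR}}\Big)$$
stochastic gradients to find an $\epsilon$-stationary point in nuclear norm. A nested variant of MARS-M matches this bound up to a constant, except within polylogarithmic factors of $R=\sigma/L$, where the gap is at most a squared logarithm. The optimal complexity therefore passes continuously from $\epsilon^{-4}$ to $\epsilon^{-3}$ as $R$ grows. As a consequence, the best rank-free rate of MARS-M after $N$ gradient evaluations is exactly $\Theta(N^{-2/7})$. No schedule of step sizes, momentum, correction scale or clipping improves it.

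## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along its orthogonalized momentum, which is a steepest descent direction for the spectral norm. Its theoretical advantage appears when smoothness is measured in that norm and stationarity in the dual, nuclear norm. Under a matrix bound on the noise covariance, Muon then needs $\mathcal O(\epsilon^{-4})$ stochastic gradients with no dimension factor, while SGD pays a polynomial in the rank (Tao et al., 2026).

Variance reduction offers a different gain. SPIDER (Fang et al., 2018), STORM (Cutkosky and Orabona, 2019) and MARS (Yuan et al., 2025) evaluate each sample at the current and the previous iterate, and use the difference to correct the momentum. In Euclidean geometry this lowers the complexity to $\epsilon^{-3}$, which is optimal (Arjevani et al., 2023).

Liu, Yuan and Gu (2025) asked whether both gains can be had together. They proposed MARS-M and proved a $\tilde{\mathcal O}(T^{-1/3})$ rate. That theorem is stated in the Frobenius norm, and its constants grow with the rank, so it captures only the second gain. This leaves the following question:

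<p align="center"><i>Can a gradient correction between neighboring iterates give the cube-root rate while keeping Muon's independence of the rank?</i></p>

We prove that it cannot. The obstruction is the distance between the points at which one sample is evaluated, a quantity that does not affect the Euclidean complexity. Our contributions are as follows.

- We prove a lower bound for all randomized algorithms in terms of this distance and the rank (Theorem 4.3). This is the main result.
- We give an algorithm that matches the bound for every distance and rank up to logarithms, and up to constants in most of the large-rank range (Theorem 4.4).
- We determine the complexity of MARS-M itself (Theorem 4.5). Its best rank-free rate is $N^{-2/7}$, strictly between Muon's $N^{-1/4}$ and the attainable $\tilde{\mathcal O}(N^{-1/3})$.

For large matrices, the results read as follows.

| Mean reuse distance $R$ | Methods in the class | Optimal complexity of the class |
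|---|---|---|
| at most $\epsilon^2/(L\sigma)$ | Muon, approximate MARS-M | $\Theta(L\Delta\sigma^2\epsilon^{-4})$ |
| of order $\epsilon/L$ | MARS-M | $\Theta(L\Delta\sigma^{3/2}\epsilon^{-7/2})$ |
| at least $\sigma/L$ | Algorithm 1 | $\tilde\Theta(L\Delta\sigma\epsilon^{-3})$ |

**Notation.** Parameters are matrices in $\mathbb R^{m\times n}$ with $m\ge n$, and we call $n$ the rank. A bound is *rank-free* if it involves neither $m$ nor $n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related Work

**Matrix optimizers.** Pethick et al. (2025) analyze Muon through linear minimization over norm balls. Matrix-valued noise bounds are used by An et al. (2025), Kovalev and Borodich (2025) and Tao et al. (2026). The weighted Euclidean norm in our upper bounds comes from this line of work. Hübler et al. (2026) and Zhang and Lin (2026) prove tight lower bounds in spectral geometry for oracles without mean-square smoothness, so their bounds do not address variance reduction. The exponent $7/2$ also arises for transported momentum under a Lipschitz Hessian (Cutkosky and Mehta, 2020; Zhang and Lin, 2026). We make no such assumption.

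**Variance reduction methods.** Cube-root rates for other variants of Muon are proved by Chang et al. (2025), Qian et al. (2025) and, with Hessian corrections, Khirirat et al. (2025). Kovalev and Borodich (2025) analyze variance-reduced momentum with smoothness measured in a fixed weighted Euclidean norm. To our knowledge, earlier cube-root guarantees either assume such Euclidean structure or pay for norm equivalence. Theorem 4.5 shows that for MARS-M this is not a defect of the analysis. Our algorithm borrows nested reference points from SNVRG (Zhou et al., 2020), and allocates batches as in multilevel Monte Carlo (Giles, 2008).

**Lower bounds.** We use a chain of hidden directions, following Carmon et al. (2020) and Arjevani et al. (2023). We hide sign vectors behind thresholded correlations, as do Zhang and Lin (2026), who credit that device to Jin. The new ingredient is a sample loss built from slowly flipping Markov chains. It releases information in proportion to the distance that a sample travels.

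## 3 Preliminaries

We minimize $F(X)=\mathbb E f(X,\xi)$ over $X\in\mathbb R^{m\times n}$, where $F(0)-\inf F\le\Delta$ and $\mathbb E\nabla f(X,\xi)=\nabla F(X)$. The noise is $Z(X,\xi)=\nabla f(X,\xi)-\nabla F(X)$.

### 3.1 Muon and MARS-M

Let $\operatorname{polar}(M)$ be obtained from a thin SVD of $M$ by replacing all $n$ singular values by one. Muon updates $X_{t+1}=X_t-\eta_t\operatorname{polar}(M_t)$, where $M_t$ estimates the gradient. MARS-M starts from $M_0=0$ and $X_1=X_0=0$, and sets
$$C_t=\nabla f_t(X_t)+\gamma_t\frac{\beta_t}{1-\beta_t}\big(\nabla f_t(X_t)-\nabla f_t(X_{t-1})\big),\qquad M_t=\beta_tM_{t-1}+(1-\beta_t)\operatorname{Clip}(C_t).$$
Here $f_t$ is the average loss of $B$ fresh samples. As in the analysis of Liu et al. (2025), weight decay is zero and the shape-dependent scaling is absorbed in $\eta_t$. Approximate MARS-M replaces $\nabla f_t(X_{t-1})$ by $\nabla f_{t-1}(X_{t-1})$, so it evaluates each sample once.

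### 3.2 Reuse Distance

An algorithm has access to independent samples $\xi_1,\xi_2,\dots$, which it does not observe directly. A query consists of a point $X$ and an index $r$, and returns $\nabla f(X,\xi_r)$. Queries may be adaptive and randomized. Any sample may be revisited at any time.

The *reuse distance* of a query is the spectral distance from its point to that of the previous query with the same index. It is zero for a new index. An algorithm with $N$ queries has *mean reuse distance at most $R$* if these distances always sum to at most $NR$. It *solves* an instance if its output satisfies $\mathbb E\|\nabla F(\hat X)\|_*\le\epsilon$.

## 4 Method

We first describe an algorithm with adjustable reuse distance, and then state the lower and upper bounds.

### 4.1 Nested MARS-M

Algorithm 1 applies corrections at the lags $1,2,\dots,2^J$. It evaluates each sample at most twice, at points at most $2^J\eta$ apart, and stores $\mathcal O(J+1)$ matrices.

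> **Algorithm 1: Nested MARS-M**
>
> **Input:** step size $\eta$; integers $T,J,K$; batch sizes $B_*,B_0,\dots,B_J$. Set $X_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. If $K2^J$ divides $t$, let $M_t$ be the average of $\nabla f(X_t,\xi)$ over $B_*$ fresh samples.
> 2. Otherwise, take the largest $j\le J$ such that $2^j$ divides $t$. Let $M_t$ be $M_{t-2^j}$ plus the average of $\nabla f(X_t,\xi)-\nabla f(X_{t-2^j},\xi)$ over $B_j$ fresh samples.
> 3. Set $X_{t+1}=X_t-\eta\operatorname{polar}(M_t)$.
>
> **Output:** a uniformly random iterate among $X_0,\dots,X_{T-1}$.

### 4.2 Convergence Analysis

We use spectral versions of the two usual assumptions. For $n=1$ they are the standard Euclidean ones.

**Assumption 4.1 (Bounded Variance).** There is a positive definite $V\in\mathbb R^{n\times n}$ with $\operatorname{tr}V\le\sigma$ such that $\mathbb E\|Z(X,\xi)V^{-1}\|_{\rm op}^2\le1$ for all $X$.

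**Assumption 4.2 (Mean-Square Smoothness).** For all $X,Y$,
$$\mathbb E\|\nabla f(X,\xi)-\nabla f(Y,\xi)\|_*^2\le L^2\|X-Y\|_{\rm op}^2.$$

The algorithms do not need to know $V$. Assumption 4.1 implies the covariance bound $\mathbb EZ^\top Z\preceq V^2$ of earlier work. For Gaussian noise $Z=GS$, with $G$ standard Gaussian and $S\succ0$ fixed, the two conditions agree up to a factor $\sqrt5$, because $\mathbb E\|G\|_{\rm op}^2\le5m$.

An *instance* is a problem from Section 3 that satisfies both assumptions. Write
$$\kappa=\frac\sigma\epsilon,\qquad T_0=\frac{L\Delta}{\epsilon^2},\qquad N_0=\frac{L\Delta\sigma}{\epsilon^3},\qquad \Gamma(R,n)=\max\Big\{1,\ \min\Big\{\sqrt n,\ \sqrt{\frac{\sigma}{LR}},\ \kappa\Big\}\Big\}.$$
Throughout, we assume that
$$C\log(2+T_0)\le\kappa\le T_0/C\tag{1}$$
for a sufficiently large absolute constant $C$. For fixed $L,\Delta,\sigma>0$, this holds for all small $\epsilon$. The lower bounds also require
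$$m\ge C(\kappa^2+T_0)\log T_0,\tag{2}$$
which allows square matrices of side $\tilde{\mathcal O}(\epsilon^{-2})$.

**Theorem 4.3 (Lower bound).** Assume (2) and let $R\ge0$. If a randomized algorithm with $N$ queries and mean reuse distance at most $R$ solves every instance, then
$$N\ge c\,N_0\,\Gamma\Big(R,\frac{n}{\log(en)}\Big).$$
This remains true on the smaller class of instances with $Z^\top Z\preceq V^2$ almost surely.

**Theorem 4.4 (Upper bound).** For all $m\ge n$ and $R>0$, some algorithm with every reuse distance at most $R$ solves every instance with
$$N\le C\,N_0\Big[\Gamma(R,n)+\log^2\big(2+\min\{LR/\epsilon,\kappa\}\big)\Big].$$
For $R\ge\epsilon^2/(L\sigma)$, Algorithm 1 does so.

**Theorem 4.5 (Complexity of MARS-M).** Consider the guarantee
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(X_t)\|_*\le\epsilon\quad\text{on every instance.}\tag{3}$$

(a) MARS-M with $\gamma_t=1$, no clipping, and suitable constant $\eta,\beta,B$ achieves (3) with
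$$2BT\le C\big(N_0\min\{\sqrt n,\sqrt\kappa\}+\kappa^2\sqrt{T_0}\big).$$

(b) Assume (2). Fix $T$, $B$ and any step sizes $\eta_1,\dots,\eta_T>0$ in advance. Consider a method that evaluates $B$ fresh samples at $X_t$ and $X_{t-1}$, and sets $X_{t+1}=X_t-\eta_tO_t$. The matrix $O_t$ may be any function of the past with $\|O_t\|_{\rm op}\le2$ and $\|O_t\|_*\ge n/2$. If the method achieves (3), then
$$2BT\ge c\,N_0\min\big\{\sqrt{n/\log(en)},\sqrt\kappa\big\}.$$

The proofs are in Appendices A, B and C. Part (b) covers MARS-M with arbitrary $\beta_t$, $\gamma_t$ and clipping. The second term in (a) is of order $\epsilon^{-3}$, so the rank-free complexity of MARS-M is $\Theta(L\Delta\sigma^{3/2}\epsilon^{-7/2})$ as $\epsilon\to0$. This is consistent with a cube-root rate at fixed rank. That rate carries a factor of about $\sqrt n$, and takes over only when $\epsilon$ falls below about $\sigma/n$.

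Theorem 4.3 has two further consequences at large rank.

- Suppose a method takes steps of size $\mathcal O(\epsilon/L)$ and compares iterates at average lag $\tau\ge1$. It then needs $\Omega(N_0\sqrt{\kappa/\tau})$ queries. Reaching $\tilde{\mathcal O}(N_0)$ requires an average lag of $\tilde\Omega(\sigma/\epsilon)$ steps.
- The bound survives if queries also return sample Hessians (Remark A.5). Under our assumptions, single-point Hessian corrections give no rank-free improvement over Muon.

Distance matters because the nuclear norm behaves like an $\ell_1$ norm. Over a move of length $d$, a sample gradient may change completely in a fraction $Ld/\sigma$ of its singular directions. The variance of a correction can then be of order $\sigma Ld$, whereas in Euclidean geometry it is at most $L^2d^2$. Its squared mean is still at most $L^2d^2$. Short corrections therefore have a poor signal-to-noise ratio, and Theorem 4.3 shows that no processing can compensate.

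## 5 Conclusion

We have characterized how the complexity of variance reduction in spectral geometry depends on the distance over which samples are reused. MARS-M has a rank-free advantage over Muon, with exponent exactly $2/7$. Approaching the exponent $1/3$ requires long-range corrections.

Three questions remain. Our bounds differ by logarithms when $R$ is near or above $\sigma/L$, or when the rank is the limiting factor. The lower bound needs $\tilde\Omega(\epsilon^{-2})$ rows. Finally, the hard instances are smooth in mean square, as in Arjevani et al. (2023), and we do not claim the lower bound when every sample loss is $L$-smooth.

## Appendix A. Proof of Theorem 4.3

The hard instance has $P$ links. To pass link $j$, an algorithm must estimate a hidden key $v_j$ from noisy gradients. Doing so exposes a second key $u_j$, which opens the next link.

### A.1 Construction

Fix integers $W,P,H\ge1$ and an odd integer $D\ge10^4$. Put $k=\lceil W^2\log(eW)\rceil$, and suppose that $n\ge k$ and $m\ge kD+PH$.

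**Coordinates.** We use pairwise disjoint sets of rows. For $i\le k$, let $s_i\in\mathbb R^D$ consist of $D$ entries of column $i$. For $j\le P$, let $x_j\in\mathbb R^H$ consist of $H$ entries of column 1, and put $x=(x_1,\dots,x_P)$. Then $\|x\|$ and all $\|s_i\|$ are at most $\|X\|_{\rm op}$. A matrix supported on the $s$-entries has spectral norm $\max_i\|s_i\|$. By duality, every differentiable function $h$ of $(x,s)$ satisfies
$$\max\Big\{\|\nabla_xh\|,\sum_i\|\nabla_{s_i}h\|\Big\}\le\|\nabla h\|_*\le\|\nabla_xh\|+\sum_i\|\nabla_{s_i}h\|.\tag{4}$$

**Keys and gates.** Draw independent uniform keys $u_j\in\{\pm H^{-1/2}\}^H$ and $v_{j,i}\in\{\pm D^{-1/2}\}^D$, and write $v_j=(v_{j,i})_{i\le k}$. Fix smooth nondecreasing functions $\varphi,\psi:\mathbb R\to[0,1]$ such that:

- $\varphi=0$ on $(-\infty,0.1]$, $\varphi=1$ on $[0.4,\infty)$, and $\varphi'\ge1$ on $[0.2,0.3]$;
- $\psi=0$ on $(-\infty,0.2]$ and $\psi=1$ on $[0.3,\infty)$.

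For a vector $a$, put $\omega(a)=(\|a\|-1)_+^2$ and $\pi(a)=(1-\psi(\|a\|^2/50))\,a$. Thus $\pi(a)=a$ for $\|a\|\le3$, and $\|\pi(a)\|\le4$ always. Define
$$y_j=\langle u_j,\pi(x_j)\rangle,\qquad p_j=\frac1k\sum_i\langle v_{j,i},\pi(s_i)\rangle,\qquad g_j=1-\psi\Big(2\psi(y_j)^2+2\sum_{l<j}(1-\psi(y_l))^2\Big).$$
On the closed support of the gate $g_j$, we have $\psi(y_j)<1/2$ and $\psi(y_l)>1/2$ for $l<j$. Hence the gates have pairwise disjoint closed supports.

**Markov chains.** Put $\rho=1/(8W^2)$. For $\theta\in\{-1,0,1\}$, a *$\theta$-chain* is a Markov chain $\zeta(0),\dots,\zeta(W)$ on $\{\pm1\}$ with $\zeta(0)$ uniform and
$$\Pr[\zeta(w+1)=a\mid\zeta(w)=-a]=\rho\,\frac{1+\theta a/2}{1-\theta a\rho w}.$$

**Lemma A.1.** (i) $\mathbb E\zeta(w)=\theta\rho w$, and each step changes the sign with probability $\rho$.

(ii) Suppose the bits on an interval of indices are known, and one adjacent bit is read. If the interval is empty, any bit may be read. The $\chi^2$-divergence of the conditional law of this bit under $\theta=\pm1$ from its conditional law under $\theta=0$ is at most $W^{-2}$.

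*Proof.* Induction on $w$ gives
$$\Pr[\zeta(w)=a]=\frac{1+\theta a\rho w}2,\qquad \Pr[\zeta(w)=-a,\ \zeta(w+1)=a]=\frac{\rho(1+\theta a/2)}2.$$
This proves (i). For a first bit, the divergence is $(\rho w)^2\le W^{-2}$. Otherwise, by the Markov property, the conditional law depends only on the neighboring known bit. Since $\rho W\le1/8$, the conditional probability of a sign change lies in $[0,2\rho]$ in either direction of time. It equals $\rho$ when $\theta=0$. The divergence is therefore at most $\rho/(1-\rho)\le W^{-2}$. ∎

Let $\tilde\zeta:(-\infty,1]\to[-1,1]$ interpolate linearly between the values $\tilde\zeta(w/W)=\zeta(w)$, with $\tilde\zeta(t)=\zeta(0)$ for $t\le0$. For $g\in[0,1]$, define
$$\Phi(g,z)=\int_0^z\big(\tilde\zeta(g-|t|)-\zeta(0)\big)\,dt.$$
This function is continuously differentiable and vanishes at $g=0$. Its derivatives are
$$\partial_z\Phi=\tilde\zeta(g-|z|)-\zeta(0),\qquad\partial_g\Phi=\operatorname{sign}(z)\big(\tilde\zeta(g)-\tilde\zeta(g-|z|)\big).\tag{5}$$

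**Sample losses.** A sample $\xi$ consists of the following data, drawn independently for each $i\le k$:

- a uniform direction $e_i\in\{\pm D^{-1/2}\}^D$ and an independent uniform sign $b_i$;
- for each $j\le P$, a chain $\zeta_{j,i}$ with $\theta=\operatorname{sign}\langle v_{j,i},e_i\rangle$, started at $\zeta_{j,i}(0)=b_i$.

The chains are conditionally independent given the $e_i$ and $b_i$. Let $\Phi_{j,i}$ be the function built from $\zeta_{j,i}$. Put $z_i=\langle e_i,s_i\rangle$ and $A=8W\sqrt D$. With a large absolute constant $\Lambda$, fixed in Lemma A.3, define
$$\begin{aligned}f_0(X,\xi)={}&\Lambda^2\sum_j\omega(x_j)-\Lambda\sum_j\varphi(y_j)+\frac\Lambda k\sum_i\omega(s_i)-\sum_jg_j\,\varphi(p_j)(4+y_j)\\&-\frac Ak\sum_i\Big[b_iz_i+\sum_j\Phi_{j,i}(g_j,z_i)\Big].\end{aligned}\tag{6}$$
Only the second line depends on $\xi$. Let $F_0=\mathbb E_\xi f_0$. By Lemma A.1(i), the mean of the second line is $-\frac1k\sum_{i,j}U_{v_{j,i}}(g_j,s_i)$, where
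$$U_v(g,s)=\sqrt D\;\mathbb E_e\Big[\operatorname{sign}\langle v,e\rangle\int_0^{\langle e,s\rangle}(g-|t|)_+\,dt\Big].$$
Since $\mathbb E\langle e,h\rangle^2=\|h\|^2/D$ for every $h$, Cauchy–Schwarz gives
$$|U_v|\le\|s\|,\quad|\partial_gU_v|\le\|s\|,\quad\|\nabla_sU_v\|\le1,\quad\|\nabla_sU_v(1,s)-c_Dv\|\le\frac{\|s\|}{\sqrt D}.\tag{7}$$
Here we used $\sqrt D\,\mathbb E[\operatorname{sign}\langle v,e\rangle\,e]=c_Dv$, which holds by symmetry with $c_D=\mathbb E|\sqrt D\langle v,e\rangle|$. The variable $\sqrt D\langle v,e\rangle$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $c_D\ge1/\sqrt3$.

### A.2 Regularity and Large Gradients

The functions $y_j,p_j,g_j$, and their first two derivatives with respect to $\|\cdot\|_{\rm op}$, are bounded by absolute constants. This is immediate for $y_j$ and for the average $p_j$. For $g_j$, the map $x\mapsto(\psi(y_l))_l$ acts on separate blocks, so its first two derivatives are bounded as a map between Euclidean spaces. The outer function $h\mapsto1-\psi(2\|h\|^2)$ has its first two derivatives bounded independently of the dimension.

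Put $\bar s=\frac1k\sum_i\|s_i\|$, and collect the gated terms of $-F_0$ in
$$G=\sum_j\Big[g_j\varphi(p_j)(4+y_j)+\frac1k\sum_iU_{v_{j,i}}(g_j,s_i)\Big].$$
Near any point, at most one summand is nonzero. By (7), there is an absolute constant $C_*$, independent of $\Lambda$, such that
$$k\|\nabla_{s_i}G\|\le C_*,\qquad|G|+\|\nabla_xG\|\le C_*(1+\bar s).\tag{8}$$

**Lemma A.2.** For every choice of keys:

(i) $F_0(0)-\inf F_0\le CP$;

(ii) $Z^\top Z\preceq V^2$ always, for a fixed $V\succ0$ with $\operatorname{tr}V\le CW\sqrt D$;

(iii) Assumption 4.2 holds with constant $C\sqrt D$.

*Proof.* (i) We have $F_0(0)=0$. By (8) and Jensen's inequality,
$$F_0\ge-\Lambda P+\Lambda(\bar s-1)_+^2-C_*(1+\bar s)\ge-CP.$$

(ii) By (5) and the disjointness of the gates, the second line of (6) has $s_i$-gradient of norm at most $A/k$, and $x$-gradient of norm at most $CA$. The columns of $Z$ have disjoint supports, so $Z^\top Z$ is diagonal. Take $V$ diagonal, with first entry $CA$, entries $2A/k$ in positions $2,\dots,k$, and entries $A/n$ elsewhere.

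(iii) The first line of (6) has a $C$-Lipschitz gradient. Indeed, $\nabla\omega$ is 2-Lipschitz, the first two sums act on separate blocks, the third is an average, and the fourth has locally at most one nonzero term.

For the second line, it suffices to prove the bound for each $X$ and all $X'$ sufficiently close to $X$. Minkowski's inequality along segments then gives the global bound. Near $X$, only one gate $g_j$ can be nonzero.

Let $I_i(t)$ count the sign changes of $\zeta_{j,i}$ on the at most two intervals $[w/W,(w+1)/W]$ that contain $t$. Near $t$, the function $\tilde\zeta_{j,i}$ is $2WI_i(t)$-Lipschitz. Evaluating at $X$, put
$$Y_i=WI_i(g_j)+WI_i(g_j-|z_i|)+\mathbf 1\{\zeta_{j,i}\text{ is not constant}\}.$$
With $d=\|X-X'\|_{\rm op}$, both derivatives in (5) change by at most $CY_id$. This includes the case $z_i=0$, where $\partial_g\Phi_{j,i}$ vanishes at $X$. Also $|\partial_g\Phi_{j,i}|\le2Y_i$. Since $\xi$ takes finitely many values, one neighborhood of $X$ works for all samples. By (4),
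$$\|\nabla f_0(X,\xi)-\nabla f_0(X',\xi)\|_*\le Cd\Big(1+\frac Ak\sum_iY_i\Big).$$
The $Y_i$ are independent and at most $5W$. Conditioning on $e_i$ and using Lemma A.1(i) gives $\mathbb EY_i\le5W\rho\le1/W$, and hence $\mathbb EY_i^2\le5$. As $k\ge W^2$,
$$\mathbb E\Big(\frac1k\sum_iY_i\Big)^2\le\frac1{W^2}+\frac5k\le\frac6{W^2}.$$
The claim follows from $A/W=8\sqrt D$. ∎

**Lemma A.3.** If $\Lambda$ is a sufficiently large absolute constant, then $y_P<0.1$ implies $\|\nabla F_0(X)\|_*\ge1/700$.

*Proof.* We use (4), (8), and the inequality $\langle\nabla\omega(a),u-a\rangle\le0$ for unit vectors $u$. In each case below, the earlier cases are excluded.

*Case 1: $\bar s\ge2$.* Then $\sum_i\|\nabla_{s_i}F_0\|\ge2\Lambda-C_*\ge1$. In the remaining cases, $\|\nabla_xG\|\le3C_*$.

*Case 2: some $\|x_j\|\ge2$.* Then $\|\nabla_{x_j}F_0\|\ge2\Lambda^2-C\Lambda-3C_*\ge1$. In the remaining cases, the direction $u_j-x_j$ has norm at most 3 and increases $y_j$ at rate $1-y_j$.

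*Case 3: some $y_j\in[0.2,0.3]$.* The derivative of $F_0$ along $u_j-x_j$ is at most $-0.7\Lambda+9C_*\le-3$.

Otherwise all gates are locally constant. Let $j$ be the first index with $y_j<0.2$, which exists because $y_P<0.1$. Then $g_j=1$, and the other gates vanish.

*Case 4: $p_j\ge0.4$.* The derivative of $F_0$ along $u_j-x_j$ is at most $-(1-y_j)\le-0.8$.

*Case 5: $p_j<0.4$.* Call $i$ *open* if $\|s_i\|\ge2$ or $\langle v_{j,i},s_i\rangle\le1/2$. If a fraction $q$ of the indices is open, then $p_j\ge(1-q)/2-4q$. Hence $q>1/45$.

If $\|s_i\|\ge2$, then $k\|\nabla_{s_i}F_0\|\ge2\Lambda-C_*\ge1$. For any other open index, move $s_i$ along $v_{j,i}-s_i$, which has norm at most 3. This does not increase $\omega(s_i)$, and does not decrease $\varphi(p_j)(4+y_j)$. By (7), it increases $U_{v_{j,i}}(1,s_i)$ at rate at least $\frac1{2\sqrt3}-\frac6{\sqrt D}\ge\frac15$. Thus $k\|\nabla_{s_i}F_0\|\ge1/15$ for every open index. Summing gives $\|\nabla F_0\|_*\ge1/675$. ∎

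### A.3 Information per Unit Distance

Assign the *price* $1+W\min\{1,d\}$ to a query with reuse distance $d$.

**Lemma A.4.** There are absolute constants $c_1,C_1$ with the following property. Let $Q=\lfloor c_1W^2D\rfloor$, and suppose that $D\ge C_1$ and $\min\{H,kD\}\ge C_1\log(2PQ)$. If the total price of a deterministic algorithm is always less than $PQ$, then its output has $y_P<0.1$ with probability at least $1/2$ over the keys and samples.

*Proof.* **Step 1: stages.** Regard the output as a final query on a fresh sample. A query belongs to *stage $j$* if the total price paid before it lies in $[(j-1)Q,jQ)$. For large $C_1$ we have $Q\ge1+W$. Each stage then has at most $Q$ queries, of total price at most $2Q$.

A point *hits* $u_l$ if $y_l\ge0.1$, and hits $v_l$ if $p_l\ge0.1$. A query in stage $j$ is *premature* if it hits a key of index at least $j$. The output lies in a stage $j\le P$. It therefore suffices to show that a premature query occurs with probability at most $1/2$.

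Let $\hat g_j$ be $g_j$ with $\psi(y_j)$ replaced by zero. It depends only on the keys $u_1,\dots,u_{j-1}$, is $C$-Lipschitz, and has support disjoint from those of $g_1,\dots,g_{j-1}$. Define $f^{(j)}$ from (6) by three changes:

- set $\varphi(y_l)=\varphi(p_l)=0$ for $l\ge j$;
- set $g_l=0$ for $l>j$;
- replace $g_j$ by $\hat g_j$.

Near a point that hits no key of index at least $j$, we have $f_0=f^{(j)}$. In the *ideal run*, queries in stage $j$ are answered using $f^{(j)}$. The real and ideal runs make the same queries up to and including the first premature one, so we may analyze the ideal run.

**Step 2: independent keys.** Through stage $j$, the ideal run is independent of $u_l$ for $l\ge j$, and of $v_l$ for $l>j$. Since $\|\pi\|\le4$, Hoeffding's inequality shows that a point independent of the key in question satisfies
$$\Pr[\text{it hits }u_l]\le e^{-H/3200},\qquad\Pr[\text{it hits }v_l]\le e^{-kD/3200}.\tag{9}$$
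It remains to bound the probability of hitting $v_j$ in stage $j$, with no premature query in an earlier stage.

**Step 3: what stage $j$ reveals.** Generate each chain from its initial sign using independent auxiliary uniform variables. Call a sample *old* if it was queried before stage $j$. Condition on:

- the keys of index less than $j$;
- for all samples, the directions $e_i$ and the auxiliary variables of chains of index less than $j$;
- the run before stage $j$, and the signs $b_i$ of the old samples.

These data are independent of $v_j$. Given them and $v_j$, the chains of index $j$ are independent over samples and columns. They have the law in Lemma A.1, with bit 0 already known for old samples. We may assume that no earlier query hit $u_{j-1}$, since such a query would be premature. Every earlier query then has $\hat g_j=0$.

For a query in stage $j$, put $t_i=(\hat g_j-|z_i|)_+$. On the chain $\zeta_{j,i}$ of the queried sample, read all bits with $|w-Wt_i|\le1$, and all bits between these and the ones already known. Read them one at a time, so that the known indices always form an interval.

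For a fixed sample, $t_i\in[0,1]$ is a $C$-Lipschitz function of the query point. It was zero at all queries before stage $j$. The number of new bits per column is therefore at most $C$ times the price of the query. In total, stage $j$ reads at most $CkQ$ bits.

If $\hat g_j=0$, the known bits include every $b_i$ of the queried sample, and they determine the answer. If $\hat g_j>0$, all other gates vanish nearby. By (5), the answer is then determined by the known bits and the at most three integers
$$\sum_i\operatorname{sign}(z_i)\,\zeta_{j,i}(w)\in[-k,k],\qquad|w-W\hat g_j|\le1.\tag{10}$$

**Step 4: change of measure.** Fix a list of $3Q$ integers in $[-k,k]$, and run stage $j$ with this list in place of the integers (10). This is an adaptive procedure that reads at most $CkQ$ bits, each in the manner of Lemma A.1(ii).

Let $\Pr_0$ be the law under which $v_j$ is still uniform, but all chains of index $j$ have $\theta=0$. Under $\Pr_0$, the queries are independent of $v_j$. Let $\mathcal L$ be the likelihood ratio of the bits read, given $v_j$. By Lemma A.1(ii), each read multiplies the conditional second moment of $\mathcal L$ by at most $1+W^{-2}$. Hence $\mathbb E_0\mathcal L^2\le e^{CkQ/W^2}$. By Cauchy–Schwarz and (9), the procedure hits $v_j$ with probability at most
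$$e^{CkQ/W^2}\big(Qe^{-kD/3200}\big)^{1/2}.$$

On every outcome, the true stage agrees with this procedure for at least one list. There are $(2k+1)^{3Q}$ lists. Since $k\le W^3$, we have $\log(2k+1)\le3\log(eW)\le3k/W^2$. A union bound shows that stage $j$ hits $v_j$ with conditional probability at most
$$\exp\big(CkQ/W^2-kD/6400\big)\le e^{-kD/12800},$$
provided $c_1$ is small enough.

Summing over stages, queries and keys, a premature query occurs with probability at most
$$P^2Q\big(e^{-H/3200}+e^{-kD/3200}\big)+Pe^{-kD/12800}.$$
This is at most $1/2$ when $C_1$ is large. ∎

**Remark A.5.** The data in Step 3 determine $\nabla f^{(j)}(\cdot,\xi)$ on a neighborhood of the query. Nonzero signs in (10) are locally constant, and when $z_i=0$ the bits near $W\hat g_j$ have been read. The lemma, and hence Theorem 4.3, therefore also holds if queries return the sample Hessian wherever it exists.

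### A.4 Scaling

*Proof of Theorem 4.3.* For a small absolute constant $c_2$, put
$$W=\max\Big\{1,\Big\lfloor\min\Big\{\sqrt{\frac n{\log(en)}},\sqrt{\frac\sigma{LR}},c_2\kappa\Big\}\Big\rfloor\Big\}.$$
Then $k\le n$, and $W\asymp\Gamma(R,n/\log(en))$, where $\asymp$ hides absolute constants.

Let $C_2$ be the largest constant in Lemma A.2, and put $a=2100\epsilon$. Take the largest odd $D$ with $C_2aW\sqrt D\le\sigma$. Set
$$\lambda=\frac{C_2a\sqrt D}L,\qquad P=\Big\lfloor\frac\Delta{C_2a\lambda}\Big\rfloor,\qquad f(X,\xi)=a\lambda f_0(X/\lambda,\xi).$$
By (1) and the choice of $c_2$, we have $D\ge\max\{10^4,C_1\}$ and $P\ge1$. Moreover,
$$Q\asymp W^2D\asymp\kappa^2,\qquad\lambda\asymp\frac\sigma{LW},\qquad P\asymp\frac{T_0W}\kappa.$$
Put $H=\lceil C_1\log(2PQ)\rceil=\mathcal O(\log T_0)$. Condition (1) gives $kD\ge c\kappa^2\ge H$, and (2) gives $m\ge kD+PH$. By Lemma A.2, $f$ is an instance for every choice of keys, and its noise bound holds almost surely.

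Consider an algorithm with $N$ queries and mean reuse distance at most $R$. In the coordinates $X/\lambda$, its total price is at most
$$N+N\min\{W,\ WR/\lambda\}\le CN.$$
The last step is trivial if $W=1$. Otherwise it follows from $W^2\le\sigma/(LR)$.

Suppose that $CN<PQ$. Apply Lemma A.4 for each value of the algorithm's random seed, and then Lemma A.3. With probability at least $1/2$, the output has $\|\nabla F(\hat X)\|_*\ge a/700=3\epsilon$. For some fixed choice of keys, therefore, $\mathbb E\|\nabla F(\hat X)\|_*>\epsilon$. An algorithm that solves every instance must thus have $N\ge cPQ\ge cT_0\kappa W=cN_0W$. ∎

## Appendix B. Proof of Theorem 4.4

We need two lemmas. The first is the usual descent inequality for normalized steps.

**Lemma B.1.** If $T$ steps $X_{t+1}=X_t-\eta\operatorname{polar}(M_t)$ are taken from the origin, then
$$\frac1T\sum_t\mathbb E\|\nabla F(X_t)\|_*\le\frac\Delta{\eta T}+\frac{L\eta}2+\frac2T\sum_t\mathbb E\|M_t-\nabla F(X_t)\|_*.$$

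*Proof.* By Assumption 4.2 and Jensen's inequality, $F$ is $L$-smooth in the spectral norm. Hence
$$F(X_{t+1})\le F(X_t)-\eta\langle\nabla F(X_t),\operatorname{polar}(M_t)\rangle+L\eta^2/2.$$
Since $\langle M_t,\operatorname{polar}(M_t)\rangle=\|M_t\|_*$, the inner product is at least $\|\nabla F(X_t)\|_*-2\|M_t-\nabla F(X_t)\|_*$. Sum over $t$. ∎

**Lemma B.2.** Let $X_r,X_r'$ be determined before the fresh sample $\xi_r$ is drawn. Let $a_r,d_r$ be deterministic, with $\|X_r-X_r'\|_{\rm op}\le d_r$. Put $Y_r=Z(X_r,\xi_r)-Z(X_r',\xi_r)$. Then
$$\mathbb E\Big\|\sum_ra_rZ(X_r,\xi_r)\Big\|_*^2\le\sigma^2\sum_ra_r^2,\qquad\mathbb E\Big\|\sum_ra_rY_r\Big\|_*^2\le\min\Big\{4\sigma L\sum_ra_r^2d_r,\ nL^2\sum_ra_r^2d_r^2\Big\}.$$

*Proof.* Define a Hilbert norm by $|M|^2=\sigma\operatorname{tr}(MV^{-1}M^\top)$. Hölder's inequality for matrices gives
$$\|M\|_*^2\le|M|^2\le\sigma\|M\|_*\|MV^{-1}\|_{\rm op}\le\sigma^2\|MV^{-1}\|_{\rm op}^2.$$
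Thus $\mathbb E|Z|^2\le\sigma^2$. The two assumptions give $\mathbb E\|Y_r\|_*^2\le4L^2d_r^2$ and $\mathbb E\|Y_rV^{-1}\|_{\rm op}^2\le4$. The middle inequality and Cauchy–Schwarz then give $\mathbb E|Y_r|^2\le4\sigma Ld_r$.

Martingale differences are orthogonal in any Hilbert norm, which proves the two bounds involving $\sigma$. For the remaining bound, use the Hilbert norm $\sqrt n\|\cdot\|_F\ge\|\cdot\|_*$, together with $\mathbb E\|Y_r\|_F^2\le L^2d_r^2$. ∎

*Proof of Theorem 4.4.* If $R>\sigma/L$, replace it by $\sigma/L$. Suppose first that $R\ge\epsilon^2/(L\sigma)$. Then $\Gamma=\Gamma(R,n)=\min\{\sqrt n,\sqrt{\sigma/(LR)}\}$.

Put $\eta=\min\{R,\epsilon/(2L)\}$. Let $J$ be the largest integer with $2^J\eta\le R$, and write $r_j=2^jL\eta/\epsilon$. Choose
$$T=\lceil4T_0/r_0\rceil,\qquad K=\lceil\kappa/(r_J\Gamma)\rceil,\qquad B_*=\lceil144\kappa^2\rceil,$$
$$B_J=\lceil1152Kr_J^2\Gamma^2\rceil,\qquad B_j=\lceil576J\kappa r_j\rceil\quad(j<J).$$

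Unroll the recursion for $M_t-\nabla F(X_t)$. It contains the error of one batch of size $B_*$, of fewer than $K$ corrections at level $J$, and of at most one correction at each lower level.

Since $r_J>LR/(2\epsilon)$, we have $\min\{4\kappa r_J,nr_J^2\}\le8r_J^2\Gamma^2$. By Lemma B.2, the mean squared nuclear norms of the three groups are at most
$$\frac{\sigma^2}{B_*},\qquad\frac{8Kr_J^2\Gamma^2\epsilon^2}{B_J},\qquad\sum_{j<J}\frac{4\kappa r_j\epsilon^2}{B_j}.$$
Each is at most $\epsilon^2/144$, so $\mathbb E\|M_t-\nabla F(X_t)\|_*\le\epsilon/4$. By Lemma B.1, the algorithm solves the instance.

We now count queries. Level $j$ is used at most $T/2^j\le5T_0/r_j$ times.

- For $j<J$ we have $r_j\ge1/2$. These levels together cost $\mathcal O(T_0\kappa J^2)$.
- Since $r_J\Gamma\le\kappa$, we have $K\le2\kappa/(r_J\Gamma)$. Also $1/r_J\le2\kappa$. Level $J$ therefore costs $\mathcal O(T_0\kappa\Gamma)$.
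- There are at most $1+5T_0\Gamma/\kappa$ batches of size $B_*$. They cost $\mathcal O(\kappa^2+T_0\kappa\Gamma)$.

As $\kappa\le T_0$ and $J=\mathcal O(\log(2+LR/\epsilon))$, this proves the bound.

Finally, let $0<R<R'=\epsilon^2/(L\sigma)$. If $\sqrt n\ge\kappa$, take $J=0$, $K=1$, $\eta=\epsilon/(2L)$, $T=\lceil8T_0\rceil$ and the same $B_*$. This is minibatch Muon. It reuses no samples and costs $\mathcal O(N_0\kappa)$.

If $\sqrt n<\kappa$, use the parameters for $R'$, for which $J=0$. Split each step into $h=\lceil R'/R\rceil$ equal segments. Replace each gradient difference by $h$ times the difference across an independent, uniformly random segment. This preserves the mean and the bound $L^2\eta^2$ on the Frobenius second moment. When $\Gamma=\sqrt n$, the argument above needs only these two facts about the corrections. All reuse distances are now at most $R$. ∎

## Appendix C. Proof of Theorem 4.5

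*Proof of (a).* Put $\Gamma=\min\{\sqrt n,\sqrt\kappa\}$, and choose
$$\eta=\frac\epsilon{2L},\qquad\alpha=1-\beta=\frac\Gamma\kappa,\qquad B=\lceil400\Gamma\kappa\rceil,\qquad T=\Big\lceil8T_0+\frac{12\sqrt{T_0}}\alpha\Big\rceil.$$
Let $Z_t=\nabla f_t-\nabla F$ and $E_t=M_t-\nabla F(X_t)$. With $\gamma_t=1$ and no clipping,
$$E_t=\beta E_{t-1}+\alpha Z_t(X_t)+\beta\big(Z_t(X_t)-Z_t(X_{t-1})\big).$$
Smoothness and the gap bound give $\|E_0\|_*=\|\nabla F(0)\|_*\le\sqrt{2L\Delta}$. Also $\sum_{i\ge0}\beta^{2i}\le1/\alpha$ and $\min\{4\sigma L\eta,nL^2\eta^2\}\le2\Gamma^2\epsilon^2$. Lemma B.2 yields
$$\mathbb E\|E_t\|_*\le\beta^t\sqrt{2L\Delta}+\sigma\sqrt{\frac\alpha B}+\sqrt{\frac{2\Gamma^2\epsilon^2}{\alpha B}}\le\beta^t\sqrt{2L\Delta}+\frac\epsilon8.$$
The average of the first term over $t\le T$ is at most $\sqrt{2L\Delta}/(\alpha T)\le\epsilon/8$. Lemma B.1 now gives (3). The number of evaluations is $2BT=\mathcal O(T_0\kappa\Gamma+\kappa^2\sqrt{T_0})$. ∎

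*Proof of (b).* First run the method on
$$f(X,\xi)=\frac L{2n}\|X\|_F^2+\langle\xi,X\rangle,$$
where $\xi$ has independent centered Gaussian entries of sufficiently small variance. This is an instance, because $\|X\|_*\le n\|X\|_{\rm op}$. On it,
$$\|\nabla F(X_t)\|_*+\|\nabla F(X_{t+1})\|_*\ge\frac Ln\,\eta_t\|O_t\|_*\ge\frac{L\eta_t}2.$$
Summing over $t<T$ and applying (3) gives $\sum_{t<T}\eta_t\le4T\epsilon/L$.

The step sizes were fixed in advance. On every instance, the total reuse distance is therefore at most $2B\sum_{t<T}\eta_t\le2BT\cdot4\epsilon/L$. Returning a uniformly random iterate gives an algorithm with $2BT$ queries and mean reuse distance at most $4\epsilon/L$ that solves every instance. Theorem 4.3 with $R=4\epsilon/L$ gives the claim. ∎
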